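\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\mathbf{D}}
\allowdisplaybreaks

\begin{document}

\title{Extending the Exact Rate Memory Tradeoff for Small Caches: Arbitrary Schemes for $K=2N-1$ and Linear Schemes for $N\le K\le 2N-2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the cache network with $N$ files and $K$ users, where $N\le K\le 2N-1$ and every file is requested, Vijith Kumar, Rai and Jacob determined the exact rate memory tradeoff up to the cache size $M=\frac{N}{K(N-1)}$. We study what happens beyond this point when $N\ge3$. For $K=2N-1$, a new scheme meets their lower bound on a longer interval. This gives the exact tradeoff among all schemes up to $M=\frac{2N(N-1)}{K(2(N-1)^2-1)}$. For $N\le K\le 2N-2$, we show that their line cannot be continued with linear placement, and we find the next segment of the tradeoff among schemes with linear placement and arbitrary delivery. When $N+4J\le K\le 2N-64J$ and $K\ge 81J^2$ for an integer $J\ge1$, we find the exact tradeoff among linear schemes up to $M=\frac{N}{K(N-J-1)}$. For a fixed ratio $K/N\in(1,2)$ this adds on the order of $\sqrt N$ segments. The new corner points come from a family of schemes that strictly improves on every segment of the G\'omez-Vilardeb\'o tradeoff after the first.
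\end{abstract}

\section{Introduction}

In the $(N,K)$ cache network of Maddah-Ali and Niesen \cite{MN}, a server holding files $W_1,\dots,W_N$ is connected to users $U_1,\dots,U_K$ by an error free broadcast link. The files are independent, and each consists of $F$ uniform symbols of a finite field $\F$. We normalise entropies so that $H(W_n)=1$. In the placement phase, user $U_k$ stores a function $Z_k$ of the files. A demand $\bd=(d_1,\dots,d_K)$ is then revealed, and in the delivery phase the server broadcasts a function $X_\bd$ of the files. As in \cite{VRJ}, we take $N\le K$ and consider the set $\bD$ of demands in which every file is requested. A scheme with cache size $M$ and rate $R$ satisfies, for all $k$ and all $\bd\in\bD$,
\begin{equation}\label{eq:model}
H(Z_k)\le M,\qquad H(X_\bd)\le R,\qquad H(W_{d_k}\mid Z_k,X_\bd)=0 .
\end{equation}
The infimum of the achievable rates at cache size $M$ is the exact rate memory tradeoff $R^*(M)$. A scheme has \emph{linear placement} if every $Z_k$ is an $\F$-linear function of the files. It is \emph{linear} if every $X_\bd$ is $\F$-linear as well. The tradeoffs within these two classes, over all $\F$ and $F$, are denoted by $R^*_{LP}(M)$ and $R^*_L(M)$. Thus $R^*\le R^*_{LP}\le R^*_L$.

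Running all $K!\,N!$ relabelled copies of a scheme side by side preserves $M$, $R$ and both kinds of linearity. For lower bounds we may therefore assume, following Tian \cite{Tian}, that the scheme is symmetric. This means that every relabelling of users and files is induced by a permutation of the file symbols which carries caches to caches and broadcasts to broadcasts.

The tradeoff under uncoded placement was found by Yu et al.\ \cite{YMA}, and coded placement is known to do better for small caches \cite{CFL,TC,GV}. Chen et al.\ \cite{CFL} showed that $R^*(M)=N-NM$ for $M\le\frac1K$. G\'omez-Vilardeb\'o \cite[Corollary 1.1]{GV} gave linear schemes achieving the memory rate pairs
\begin{equation}\label{eq:G}
G_j=\left(\frac{N}{K(N-j)},\;N-\frac{N(N+1)}{K(N-j+1)}\right),\qquad 0\le j\le N-1 .
\end{equation}
Another scheme for $G_1$ when $K=N$ appears in \cite{MT}. Vijith Kumar, Rai and Jacob \cite[Theorem 1]{VRJ} proved that, for $N\le K\le 2N-1$, every scheme satisfies
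\begin{equation}\label{eq:VRJ}
K(N-1)M+KR\ge KN-1 .
\end{equation}
Hence the segment $G_0G_1$ is optimal. For $N\ge3$, the only network for which we know of an exact result immediately to the right of $G_1$ is the $(3,3)$ network, which is studied in \cite{Tian,CX,FT}. There Cao and Xu \cite{CX} determined $R^*_L$ completely. In particular, they found the corner point $(\frac35,\frac32)$ and the bound $10M+6R\ge15$.

We assume $N\ge3$ throughout. Our results, summarised in TABLE \ref{tab:summary}, are the following.
\begin{itemize}
\item For $K=2N-1$, we show that (\ref{eq:VRJ}) is tight beyond $G_1$. This enlarges the interval on which $R^*$ is known, with no restriction on the schemes.
\item For all $K\ge N$ and $1\le j\le N-2$, we achieve a pair $P_j$ that lies strictly below the segment $G_jG_{j+1}$. For the $(3,3)$ network, $P_1$ is the point of Cao and Xu.
\item For $N\le K\le 2N-2$, we show that the segment $G_1P_1$ is optimal among schemes with linear placement.
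\item For $N+4J\le K\le 2N-64J$ and $K\ge81J^2$, we show that the polygon through $G_0,G_1,P_1,G_2,\dots,P_J,G_{J+1}$ is optimal among linear schemes.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Result & Cache size & Optimal among & Condition\\ \hline
Chen et al.\ \cite{CFL} & $\big[0,\frac1K\big]$ & all schemes & $N\le K$\\ \hline
Vijith Kumar et al.\ \cite{VRJ} & $\big[\frac1K,\frac{N}{K(N-1)}\big]$ & all schemes & $N\le K\le 2N-1$\\ \hline
Cao and Xu \cite{CX} & $[0,3]$ & linear schemes & $N=K=3$\\ \hline
Theorem \ref{thm:exact1} & $\big[\frac1K,\frac{2N(N-1)}{K(2(N-1)^2-1)}\big]$ & all schemes & $K=2N-1$\\ \hline
Theorem \ref{thm:exact2} & $\big[\frac{N}{K(N-1)},\frac{N(N-1)}{KN(N-2)+1}\big]$ & linear placement & $N\le K\le 2N-2$\\ \hline
Theorem \ref{thm:exact3} & $\big[\frac1K,\frac{N}{K(N-J-1)}\big]$ & linear schemes & $N+4J\le K\le 2N-64J$, $K\ge 81J^2$\\ \hline
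\end{tabular}
\caption{Intervals on which the tradeoff is known exactly}
\label{tab:summary}
\end{table}

We write $[L]=\{1,\dots,L\}$, and $Z_T$ for the caches of a set $T$ of users. The files other than $W_n$ are denoted by $W_{-n}$, and the files other than $W_m$ and $W_n$ by $W_{-m,-n}$. The gap to the cut set bound is denoted by
\begin{equation}
\Delta=NM+R-N .
\end{equation}

\section{Example networks}

The two smallest networks with $K>N\ge3$ illustrate the two cases. The $(3,4)$ network has $K\le 2N-2$, and the $(3,5)$ network has $K=2N-1$.

\subsection{Case I: The $(3,4)$ cache network}

Suppose for the moment that the files have unequal sizes, with bits $A_1,\dots,A_4$, $B_1,\dots,B_4$ and $C_0,C_1,\dots,C_4$. User $U_k$ stores
\[
Z_k=(B_k+C_k,\;A_k+C_k+C_0),
\]
so the bit $C_0$ enters every cache. For the demand $(A,B,C,A)$, the server sends the eight bits
\[
A_3,\quad B_3,\quad C_2,\quad A_1+A_4,\quad B_1+B_4,\quad C_1+C_0,\quad C_4+C_0,\quad A_2+B_1+C_0 .
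\]
User $U_1$ adds $C_1+C_0$ to its cached bits and obtains $B_1+C_0$ and $A_1$, and then $A_2$ and $A_4$. User $U_4$ decodes similarly. User $U_2$ removes $C_2$ and obtains $B_2$ and $A_2+C_0$, and then $B_1$ and $B_4$. User $U_3$ obtains $C_3$ and $C_0$, and then $C_1$ and $C_4$.

The proof of Theorem \ref{thm:P} shows that eight bits suffice for every demand in $\bD$. Letting each file be the long one in turn gives $F=13$ and the pair $(\frac6{13},\frac{24}{13})$. The rate in \cite{GV} at this cache size is $\frac{49}{26}$. By Theorem \ref{thm:LP}, linear placement forces $16M+9R\ge24$, and this holds with equality at $(\frac38,2)$ and $(\frac6{13},\frac{24}{13})$.

\subsection{Case II: The $(3,5)$ cache network}

Here (\ref{eq:VRJ}) reads $10M+5R\ge14$, and it was known to be tight for $\frac15\le M\le\frac3{10}$. The scheme for $G_1$, with each subfile made of $8$ symbols, has files of $80$ symbols, caches of $24$ symbols and a broadcast of $176$ symbols. In Theorem \ref{thm:Q} we impose on each file one parity constraint for each of the $10$ pairs of users. This leaves $F=70$ and allows a broadcast of $148$ symbols. The resulting pair $(\frac{12}{35},\frac{74}{35})$ still satisfies $10M+5R=14$.

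\section{New caching schemes}

We describe each delivery phase by the set of libraries that the broadcast does not distinguish from zero.

\begin{lemma}\label{lem:kernel}
Let the files take values in vector spaces $\mathcal W_1,\dots,\mathcal W_N$, and let the placement be linear. Suppose that $\mathcal C$ is a subspace of $\bigoplus_n\mathcal W_n$ such that, for every $k$, the conditions $w\in\mathcal C$ and $Z_k(w)=0$ imply $w_{d_k}=0$. Then the demand $\bd$ can be served with $\sum_n\dim\mathcal W_n-\dim\mathcal C$ symbols by a linear broadcast.
\end{lemma}
\begin{proof}
The server sends the coset of the library modulo $\mathcal C$. Two libraries with the same coset and the same $Z_k$ have the same file $W_{d_k}$.
\end{proof}

\subsection{A scheme for all $K\ge N$}

We use exterior powers, which also underlie the storage codes of \cite{DLW}. Let $V=\{v\in\F^N:\sum_nv(n)=0\}$, and let $\iota_n$ denote contraction with the $n$th coordinate in the exterior algebra of $V$. For $v\in V$,
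\begin{equation}\label{eq:contr}
\iota_n\iota_n=0,\qquad \iota_n(v\wedge y)=v(n)\,y-v\wedge\iota_ny .
\end{equation}
The space $\Lambda^jV$ has dimension $\binom{N-1}j$. On it, $\iota_n$ has rank $\binom{N-2}{j-1}$ and a kernel of dimension $\binom{N-2}j$.

\begin{theorem}\label{thm:P}
For $3\le N\le K$ and $1\le j\le N-2$, a linear scheme over any finite field achieves the pair $P_j$ given by
\[
M=\frac{N(N-1)}{KN(N-1-j)+j},\qquad R=N-NM+\frac{jM}{N-j}.
\]
\end{theorem}
\begin{proof}
The scheme has $N$ rounds, which use independent parts of the files. In round $r\in[N]$, the part of file $n$ is a tuple $(w_n^1,\dots,w_n^K)\in(\Lambda^jV)^K$ subject to
\begin{equation}\label{eq:constr}
\iota_nw_n^1=\dots=\iota_nw_n^K=0\quad(n\ne r),\qquad\qquad \iota_rw_r^1=\dots=\iota_rw_r^K .
\end{equation}
User $U_k$ stores $\sum_nw_n^k$. Adding over the rounds gives
\[
F=NK\binom{N-2}j+\binom{N-2}{j-1},\qquad MF=N\binom{N-1}j,
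\]
which is the stated cache size.

Fix a round $r$ and a demand $\bd\in\bD$. Let $v_k\in V$ be the $r$th unit vector minus the $d_k$th unit vector. For $y_1,\dots,y_N\in\Lambda^jV$ with $\sum_n\iota_ny_n=0$, put
\[
w_n^k=\mathbf 1[d_k=n]\,y_n+v_k\wedge\iota_ny_n .
\]
By (\ref{eq:contr}),
\[
\iota_nw_n^k=\big(\mathbf 1[d_k=n]+v_k(n)\big)\iota_ny_n=\mathbf 1[n=r]\,\iota_ny_n ,
\]
so (\ref{eq:constr}) holds. Let $\mathcal C$ be the space of these libraries. On $\mathcal C$ we have
\[
Z_k=y_{d_k}+v_k\wedge\sum_n\iota_ny_n=y_{d_k}.
\]
Since file $n$ depends only on $y_n$, Lemma \ref{lem:kernel} applies. Every file is requested, so the caches determine all the $y_n$. Therefore $\dim\mathcal C\ge N\binom{N-1}j-\binom{N-1}{j-1}$. Adding over the rounds and using $\binom{N-1}{j-1}=\frac j{N-j}\binom{N-1}j$ gives the stated rate.
\end{proof}

\subsection{A scheme for $K=2N-1$}

The next scheme starts from the placement for $G_1$ in \cite{GV} and makes every pair of users share one symbol of each file. Symbols attached to pairs also occur in \cite{MN,TC} and in repair-by-transfer codes \cite{SRKR}.

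\begin{theorem}\label{thm:Q}
For $N\ge3$ and $K=2N-1$, a linear scheme over any sufficiently large finite field achieves
\[
M=\frac{2N(N-1)}{K(2(N-1)^2-1)},\qquad R=\frac{KN-1}K-(N-1)M .
\]
\end{theorem}
\begin{proof}
\emph{Placement.} Let $q=(K-1)(N-1)$. For $k\in[K]$ and $m\in[N]$, let $B_m^k$ be the $q$-dimensional space with coordinates $[l,n]$, where $l\in[K]\setminus\{k\}$ and $n\in[N]\setminus\{m\}$. File $n$ is an array of blocks $w_{n,m}^k\in B_m^k$, for $k\in[K]$ and $m\ne n$, subject to
\begin{equation}\label{eq:pair}
x_n(k,l)+x_n(l,k)=0\quad(k\ne l),\qquad\text{where }x_n(k,l)=\sum_{m\ne n}w_{n,m}^k[l,n].
\end{equation}
These constraints involve disjoint sets of symbols, so $F=K(N-1)q-\binom K2$. User $U_k$ stores the $N$ blocks $\sum_{n\ne m}w_{n,m}^k$, $m\in[N]$. Thus $M=Nq/F$, which is the stated value.

\emph{Delivery.} Fix $\bd\in\bD$. Define $v_k\in B_{d_k}^k$ by $v_k[l,n]=\mathbf 1[d_l=n]$. This vector is nonzero because some file other than $W_{d_k}$ is requested. Choose linear maps $L_k:\F^{q-1}\to B_{d_k}^k$ such that
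\begin{enumerate}
\item[(i)] the $q\times q$ matrix $(L_k\;\,v_k)$ is invertible for every $k$;
\item[(ii)] row $[l,n]$ of $L_k$ is the negative of row $[k,n]$ of $L_l$ whenever $n\notin\{d_k,d_l\}$.
\end{enumerate}
Condition (ii) ties rows together in disjoint pairs, and never ties two rows of the same matrix. Each determinant in (i) is therefore a nonzero polynomial in the free entries. Their product has degree $K(q-1)$, so such maps exist when $|\F|>K(q-1)$.

For each $n$ and $k$, the $K-1$ forms $x_n(k,l)$ are independent. Complete them to a coordinate system for $(w_{n,m}^k)_{m\ne n}$ with $(N-1)q-K+1$ further coordinates. The space $\mathcal C$ has parameters
\[
s_n\in\F^{q-1},\qquad t_n\in\F^K,\qquad y_n\in\F^{(N-1)q-K+1}\qquad(n\in[N]).
\]
We require that $\sum_ns_n=0$ and that $t_n$ vanishes at one fixed user requesting $W_n$. File $n$ is defined as follows.
\begin{itemize}
\item If $d_k\ne n$, put $w_{n,d_k}^k=L_ks_n+t_n(k)v_k$, and put $w_{n,m}^k=0$ for the other $m$.
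\item If $d_k=n$, set the further coordinates equal to $y_n$. Put $x_n(k,l)=t_n(k)-t_n(l)$ when $d_l=n$, and $x_n(k,l)=-(L_ls_n)[k,n]-t_n(l)$ when $d_l\ne n$.
\end{itemize}
If neither $U_k$ nor $U_l$ requests $W_n$, then (\ref{eq:pair}) follows from (ii) and $v_k[l,n]=v_l[k,n]=0$. Otherwise it holds by construction.

\emph{Decoding.} Let $d_k=n$, and suppose that $Z_k$ vanishes at an element of $\mathcal C$. For $m\ne n$, block $m$ of $Z_k$ equals $w_{n,m}^k$. Hence $y_n=0$ and $x_n(k,l)=0$ for all $l$. Block $n$ of $Z_k$ equals
\[
-L_ks_n+\Big(\sum_{n'\ne n}t_{n'}(k)\Big)v_k ,
\]
so $s_n=0$ by (i). The equations $x_n(k,l)=0$ now say that $t_n$ is constant on the users requesting $W_n$ and zero elsewhere. Thus $t_n=0$, and file $n$ vanishes. So Lemma \ref{lem:kernel} applies.

The same argument shows that the parametrisation is injective. Since $K=2N-1$ gives $F/K=(N-1)(q-1)$, we obtain
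\[
\dim\mathcal C=N(N-1)q+(N-1)(q-1)=(N-1)MF+\frac FK .
\]
The rate is therefore $N-(N-1)M-\frac1K$.
\end{proof}

\section{New lower bounds}

In this section the scheme is symmetric. Both of our bounds have a positive coefficient of $M$ when written in the form $aM+bR\ge c$, so we may assume $H(Z_k)=M$. Define
\[
\rho_i=M-H(Z_{i+1}\mid Z_{[i]},W_{-n}),\qquad 0\le i\le K-1 .
\]
By symmetry, $\rho_i$ depends neither on $n$ nor on the labels of the users. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_{i=0}^{K-1}\rho_i=KM-H(Z_{[K]}\mid W_{-n})\ge KM-1 .
\end{equation}
For a demand $\bd\in\bD$ with broadcast $X$, define
\begin{gather*}
e_n=M-H(W_n\mid X),\qquad \sigma=\sum_mH(W_m\mid X)-H(W_1,\dots,W_N\mid X),\\
\delta_n=\sum_{m\ne n}H(W_m\mid X)-H(W_{-n}\mid X).
\end{gather*}
Then $\sigma\ge0$ and $\delta_n\ge0$. From (\ref{eq:model}) we have
\begin{equation}\label{eq:budget}
0\le H(Z_l\mid X,W_{d_l})\le e_{d_l},\qquad\qquad \sigma+\sum_ne_n\le\Delta .
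\end{equation}

The idea of conditioning on $N-1$ files and adding caches one at a time is taken from \cite{VRJ}. The next lemma is a version of it that retains the term $\delta_n$.

\begin{lemma}\label{lem:basic}
If $T$ is a set of $i$ users, none of whom requests $W_n$ in $\bd$, then
\[
\rho_i\le\sigma-\delta_n+e_n+\sum_{l\in T}H(Z_l\mid X,W_{-n})\le\sigma-\delta_n+e_n+\sum_{l\in T}e_{d_l}.
\]
\end{lemma}
\begin{proof}
Let $U_k$ request $W_n$. Then
\begin{align*}
M-\rho_i&\ge H(Z_k\mid Z_T,W_{-n},X)\overset{(a)}{\ge}H(W_n\mid Z_T,W_{-n},X)\\
&\ge H(W_n\mid W_{-n},X)-\sum_{l\in T}H(Z_l\mid X,W_{-n})\\
&\overset{(b)}{=}M-e_n-\sigma+\delta_n-\sum_{l\in T}H(Z_l\mid X,W_{-n}),
\end{align*}
where $(a)$ uses (\ref{eq:model}) and $(b)$ uses the definitions of $e_n$, $\sigma$ and $\delta_n$. The second inequality of the lemma follows from (\ref{eq:budget}).
\end{proof}

From now on, a linear function of the files is identified with the space of linear forms that it determines. Thus $W_n$ is a space of dimension $F$, and a linear cache is a subspace of $\bigoplus_nW_n$. For a vector space $A$ we write $|A|=\dim A/F$. For a space of linear forms, this is its entropy. Both bounds use intersections of subspaces, the usual source of linear rank inequalities \cite{HRSV}, as does the converse in \cite{CX}.

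\subsection{Linear placement: $N\le K\le 2N-2$}

Consider a demand in which $K-N$ files are requested twice and the other $2N-K\ge2$ files are requested once. Let $U_1$ be the only user requesting $W_m$. For $n\ne m$, put
\[
\varepsilon_n=\delta_n+e_m-H(Z_1\mid X,W_{-n})\ge0,\qquad\qquad\varepsilon=\max_{n\ne m}\varepsilon_n .
\]
Relabelling the files gives such a demand for every $m\in[N]$, with the same value of $\varepsilon$.

\begin{lemma}\label{lem:pairing}
We have $\sum_{i=1}^{K-1}\rho_i\le(K-1)\Delta-\frac{N-1}2\varepsilon$.
\end{lemma}
\begin{proof}
Let $1\le i\le K/2$ and $n\ne m$. If $i=1$, assume also that $W_n$ is requested once. Since $i+1\le N$, there is a set $I$ of $i+1$ files that contains $W_m$ and $W_n$ and has at least two members requested once.

Let $T$ consist of one requester of each file of $I$ other than $W_n$. Next, delete from $[K]$ the requesters of $W_n$, and one requester of every other file of $I$ that is requested twice. At most $i-1$ files of $I$ are requested twice, so at most $i$ users are deleted. Let $T'$ consist of $K-i$ of the remaining users, including $U_1$.

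Both $T$ and $T'$ contain $U_1$, and neither contains a requester of $W_n$. Counted over $T$ and $T'$ together, every file is requested at most twice. Lemma \ref{lem:basic} and (\ref{eq:budget}) therefore give
\[
\rho_i+\rho_{K-i}\le2\Big(\sigma-\delta_n+\sum_{l\ne m}e_l+H(Z_1\mid X,W_{-n})\Big)\le2(\Delta-\varepsilon_n).
\]
Thus $\rho_i+\rho_{K-i}\le2(\Delta-\varepsilon)$ for $2\le i\le K-2$, and $\rho_1+\rho_{K-1}\le2\Delta$. If $K>N$, summing proves the lemma, because $K-3\ge N-2\ge\frac{N-1}2$. If $K=N$, every file is requested once. Then $\rho_1+\rho_{K-1}\le2(\Delta-\varepsilon)$ as well, and the sum is at most $(K-1)(\Delta-\varepsilon)$.
\end{proof}

\begin{lemma}\label{lem:rho0}
If the placement is linear, then $\rho_0\le\frac MN+\frac{N-1}2\varepsilon$.
\end{lemma}
\begin{proof}
Let $A_n=Z_1\cap W_{-n}$, so that $|A_n|=\rho_0$. Let $I_m=A_m\cap(A_1+\dots+A_{m-1})$. Then
\begin{equation}\label{eq:sumA}
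N\rho_0=|A_1+\dots+A_N|+\sum_{m=2}^N|I_m|\le M+\sum_{m=2}^N|I_m| .
\end{equation}
Fix $m\ge2$, take the demand above in which $U_1$ requests $W_m$, and put $\eta=I(Z_1;X)$. For $n<m$, let $Q_n$ be the projection of $A_n$ onto $W_{-m}$ along $W_m$. Then $Q_n\subseteq W_{-m,-n}$. Also $Q_n\subseteq Z_1+W_m$, so $Q_n$ is a function of $(Z_1,X)$. Hence
\begin{align*}
H(Q_n\mid X)&\le I(Z_1;W_{-m,-n}\mid X)\\
&\overset{(a)}{=}H(Z_1\mid X)+H(W_{-m,-n}\mid X)-H(W_{-n}\mid X)-H(Z_1\mid X,W_{-n})\\
&\overset{(b)}{\le}M-\eta+\delta_n-H(W_m\mid X)-H(Z_1\mid X,W_{-n})=\varepsilon_n-\eta,
\end{align*}
where $(a)$ holds because $(Z_1,X)$ determines $W_m$, and $(b)$ uses subadditivity and the definition of $\delta_n$. The projection fixes $I_m$, so $I_m\subseteq Q_1+\dots+Q_{m-1}$. Since also $I_m\subseteq Z_1$,
\[
|I_m|\le\eta+H(I_m\mid X)\le\eta+\sum_{n<m}(\varepsilon_n-\eta)\le(m-1)\varepsilon .
\]
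Substituting this in (\ref{eq:sumA}) proves the lemma.
\end{proof}

\begin{theorem}\label{thm:LP}
For $3\le N\le K\le2N-2$, every scheme with linear placement satisfies
\[
\big(N^2(K-1)-NK+1\big)M+N(K-1)R\ge N^2(K-1)-N .
\]
\end{theorem}
\begin{proof}
Adding Lemmas \ref{lem:pairing} and \ref{lem:rho0} and using (\ref{eq:chain}), we obtain
\begin{equation}\label{eq:LP}
KM-1\le(K-1)\Delta+\frac MN ,
\end{equation}
which is the stated inequality.
\end{proof}

\subsection{Linear schemes: further segments}

In this subsection the scheme is linear, and $j\ge1$ is an integer with
\begin{equation}\label{eq:range}
N+4j\le K\le2N-64j,\qquad K\ge81j^2 .
\end{equation}
Our tool is uncrossing, the standard operation that replaces two subspaces by their sum and their intersection. For subspaces $B_1,\dots,B_N$ of a space $B$, put $B(0,m)=B$ for $m\ge0$, and for $t\ge1$ put
\[
B(t,0)=0,\qquad B(t,m)=B(t,m-1)+\big(B(t-1,m-1)\cap B_m\big).
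\]
For coordinate subspaces, $B(t,m)$ is spanned by the coordinates lying in at least $t$ of $B_1,\dots,B_m$. By induction, a linear map $B\to B'$ that sends $B_n$ into $B'_n$ for all $n\le m$ sends $B(t,m)$ into $B'(t,m)$.

\begin{lemma}\label{lem:sort}
We have $B(t+1,m)\subseteq B(t,m)$. Moreover, for $t\ge0$ and $n\le N$,
\[
\sum_{m\le n}|B(t,m-1)\cap B_m|=\sum_{s>t}|B(s,n)|\ge\sum_{m\le n}|B_m|-t|B| ,
\]
with equality when $t=0$.
\end{lemma}
\begin{proof}
Induction on $m$ gives $B(t+1,m)\subseteq B(t,m-1)\subseteq B(t,m)$, and $B(t,m)=0$ for $t>m$. Hence, for $s\ge1$,
\[
|B(s,m)|-|B(s,m-1)|=|B(s-1,m-1)\cap B_m|-|B(s,m-1)\cap B_m| .
\]
Summing over $s>t$ and $m\le n$ gives the identity. The inequality follows from the case $t=0$ of the identity and $|B(s,n)|\le|B|$.
\end{proof}

We apply the lemma to two families of subspaces. One comes from the broadcast, and the other from the caches.

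Put $u=4j$. Fix a demand $\bd$ in which $W_N$ is requested $u$ times, $n_2=K-N+1-u$ files are requested twice, and $n_1=2N-K+u-2$ files are requested once. Label the first $N-1$ files so that $\delta_1\le\dots\le\delta_{N-1}$, and let $\delta$ be the average of these numbers. A bar denotes the image in $(\bigoplus_nW_n)/X$. The first family is
\[
S=\Big\{(x_1,\dots,x_N)\in\bigoplus_n\overline W_n:\ \sum_nx_n=0\Big\},\qquad S_n=\{x\in S:x_n=0\},
\]
where the direct sum is external. Thus $|S|=\sigma$ and $|S_n|=\delta_n$. For $t\ge1$, put
\[
\theta(t,m)=|S(t,m-1)|-|S(t,m-1)\cap S_m|,\qquad\Gamma_t=\sum_{m\le N}|S(t,m-1)| .
\]
The number $\theta(t,m)$ is the size of the image of $S(t,m-1)$ under $x\mapsto x_m$. By symmetry, neither it nor any $e_n$ changes when the users in $\bd$ are permuted.

\begin{lemma}\label{lem:Gamma}
We have $\sum_{t\ge1}\Gamma_t\le\binom N2\delta$, and for every $t\ge1$,
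\[
\sum_{m\le N}\theta(t,m)\le\Gamma_t,\qquad\sum_{m<N}\theta(t,m)\le\Gamma_t-(N-1)\delta+(t-1)\sigma .
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:sort} gives $\sum_t\Gamma_t=\sum_{n<N}(N-n)\delta_n$. This is at most $\binom N2\delta$ because the $\delta_n$ are nondecreasing. The second claim is immediate. For the third, Lemma \ref{lem:sort} gives
\[
\Gamma_t-\sum_{m<N}\theta(t,m)=|S(t,N-1)|+\sum_{s>t}|S(s,N-1)|\ge(N-1)\delta-(t-1)\sigma .\qedhere
\]
\end{proof}

The second family lies in the external direct sum $A=Z_1\oplus\dots\oplus Z_u$. Let $p_k$ be the projection onto the $k$th summand, and regard $Z_1$ as a subspace of $A$. Define
\[
A_n=\{f\in A:f_1+\dots+f_u\in W_{-n}\}\quad(n<N),\qquad\qquad A_N=Z_1\cap W_{-N}.
\]
Let $\rho$ be the average of $\rho_1,\dots,\rho_{u-1}$. Then $|A_n\cap Z_1|=\rho_0$ for all $n$, and for $n<N$,
\[
|A_n|=uM-H(Z_{[u]}\mid W_{-n})=\rho_0+(u-1)\rho .
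\]
Put
\[
I(t,m)=A(t,m-1)\cap A_m,\qquad E_m=\sum_{n=m}^{m+u-1}e_{\min(n,N)},\qquad E=\sum_{m\le N}E_m .
\]
The next lemma connects the two families.

\begin{lemma}\label{lem:test}
Let $k\in[u]$ and $m\in[N]$, with $k=1$ if $m=N$. There are numbers $z_t\ge0$ with $\sum_{t\ge1}z_t\le(m-1)E_m$ such that
\[
|p_kI(t,m)|\le\theta(t,m)+E_m+z_t\qquad\text{for all }t\ge1 .
\]
\end{lemma}
\begin{proof}
Permute the users in $\bd$ so that $U_k$ requests $W_m$ and the other users in $[u]$ request the files with indices $\min(m+1,N),\dots,\min(m+u-1,N)$. This is possible because $W_N$ has $u$ requesters. In this proof, the bar and $S$ refer to the permuted demand.

Decodability means $\overline W_{d_l}\subseteq\overline Z_l$. So we can choose $Z'_l\subseteq Z_l$ that is mapped isomorphically onto $\overline W_{d_l}$. Let $A'=Z'_1\oplus\dots\oplus Z'_u$ and $A'_n=A_n\cap A'$. Then $|A|-|A'|=E_m$. Define a linear map $\pi:A'\to S$ by
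\[
\pi(f)_n=\overline{(f_1+\dots+f_u)_n}-\sum_{l\le u:\,d_l=n}\overline{f_l},
\]
where $(\cdot)_n$ is the component in $W_n$. The $n$th entry lies in $\overline W_n$ and the entries add up to zero, so $\pi(f)\in S$.

No user in $[u]$ requests a file with index $n<m$. Hence $\pi(A'_n)\subseteq S_n$ for $n<m$, and so $\pi(A'(t,m-1))\subseteq S(t,m-1)$. For $f\in A'_m$ we have $\pi(f)_m=-\overline{f_k}$. Indeed, if $m<N$ then $U_k$ is the only user in $[u]$ requesting $W_m$, and if $m=N$ then $f_2=\dots=f_u=0$. The bar map is injective on $Z'_k$, so
\[
\big|p_k\big(A'(t,m-1)\cap A'_m\big)\big|\le\theta(t,m).
\]
Put $z_t=|A(t,m-1)|-|A'(t,m-1)|\ge0$. The subspace $A'(t,m-1)\cap A'_m$ of $I(t,m)$ has size at least $|I(t,m)|-z_t-E_m$. Finally, Lemma \ref{lem:sort} gives $\sum_tz_t=\sum_{n<m}(|A_n|-|A'_n|)\le(m-1)E_m$.
\end{proof}

We now combine these estimates. Let $\alpha=\frac{N-1}{2(K-1)}$, so that $\frac14\le\alpha\le\frac12$, and let $\beta\in\{0,1-\alpha\}$. Put $\omega_t=1$ for $1\le t<j$, $\omega_j=\beta$, and $\tau=\sum_{t=1}^j\omega_t$. Then
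\begin{equation}\label{eq:tau}
\tau\le j-\alpha\le\alpha(u-1).
\end{equation}
Define
\[
\lambda=\frac{\binom{N-j+1}2-\beta(N-j)}{\alpha N},\qquad\kappa=\frac{\binom j2+(\alpha+\beta)j}{\alpha N}.
\]
For $1\le i\le K-1$, put $\xi_i=\rho_i-\sigma+\delta$. Let $c_i=1-\frac{\tau(N-1)}{\alpha N(u-1)}$ for $i<u$ and $c_i=1$ for $i\ge u$. By (\ref{eq:tau}), $0\le c_i\le1$.

\begin{lemma}\label{lem:main}
We have $\sum_{i=0}^{K-1}\rho_i\le\lambda\sigma+\kappa M+6E+\sum_{i=1}^{K-1}c_i\xi_i$.
\end{lemma}
\begin{proof}
Let $g_t=\sum_{m\le N}|I(t,m)\cap Z_1|$, so that $g_0=N\rho_0$. The space $I(t,m)$ lies in $A(t+1,m)$ and meets $A(t+1,m-1)$ in $I(t+1,m)$. Therefore
\[
g_t-g_{t+1}\le\sum_{m\le N}\big(|A(t+1,m)\cap Z_1|-|A(t+1,m-1)\cap Z_1|\big)\le M .
\]
Put $\zeta=jM+g_j-N\rho_0$. It follows that $\zeta\ge0$, and that for $t\le j$,
\begin{equation}\label{eq:g}
g_t\le(j-t)M+g_j=N\rho_0-tM+\zeta .
\end{equation}
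By Lemma \ref{lem:sort}, and since $I(t,N)\subseteq Z_1$,
\[
N\rho_0+(N-1)(u-1)\rho-tuM\le\sum_{m\le N}|I(t,m)|\le g_t+\sum_{k=2}^u\sum_{m<N}|p_kI(t,m)| .
\]
Using (\ref{eq:g}) and dividing by $u-1$, we get for $1\le t\le j$
\[
(N-1)\rho-tM-\frac\zeta{u-1}\le\frac1{u-1}\sum_{k=2}^u\sum_{m<N}|p_kI(t,m)| .
\]
Multiply by $\omega_t$, sum over $t$, and apply Lemmas \ref{lem:test} and \ref{lem:Gamma}. This gives
\begin{equation}\label{eq:one}
\sum_{t=1}^j\omega_t\big[(N-1)(\rho+\delta)-tM-(t-1)\sigma\big]-\frac{\tau\zeta}{u-1}\le\sum_{t=1}^j\omega_t\Gamma_t+(N+j)E .
\end{equation}
The same two lemmas with $k=1$ and $t=j$ give
\begin{equation}\label{eq:two}
N\rho_0-jM+\zeta=g_j\le\sum_{m\le N}|p_1I(j,m)|\le\Gamma_j+NE .
\end{equation}
Add $\alpha$ times (\ref{eq:two}) to (\ref{eq:one}). The coefficient of $\zeta$ is nonnegative by (\ref{eq:tau}), so that term can be dropped. Each $\Gamma_t$ has coefficient at most $1$, so these terms add up to at most $\binom N2\delta=\alpha N(K-1)\delta$. Also $N+j+\alpha N\le6\alpha N$, because $j\le N/4$. Dividing by $\alpha N$, we obtain
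\[
\rho_0-\frac{jM}N+\frac1{\alpha N}\sum_{t=1}^j\omega_t\big[(N-1)(\rho+\delta)-tM-(t-1)\sigma\big]\le(K-1)\delta+6E .
\]
Now substitute
\[
\rho+\delta=\sigma+\frac1{u-1}\sum_{i=1}^{u-1}\xi_i,\qquad(K-1)\delta=(K-1)\sigma+\sum_{i=1}^{K-1}(\xi_i-\rho_i).
\]
The lemma follows, since $\binom N2-\sum_t\omega_t(N-t)=\alpha N\lambda$ and $\alpha j+\sum_t\omega_tt=\alpha N\kappa$.
\end{proof}

\begin{lemma}\label{lem:error}
We have $6E+\sum_{i=1}^{K-1}c_i\xi_i\le\lambda\sum_ne_n$.
\end{lemma}
\begin{proof}
Order the users so that the $n_1$ sole requesters come first and the $u$ requesters of $W_N$ come last. Let $n<N$ and $1\le i\le K-1$, where $W_n$ must be requested once if $i=K-1$. Apply Lemma \ref{lem:basic} to the first $i$ users who do not request $W_n$. They are among the first $i+2$ users, so
\begin{equation}\label{eq:xi}
\xi_i\le\delta-\delta_n+e_n+\sum_{l\le\min(i+2,K)}e_{d_l}.
\end{equation}
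Let $c=\frac1{N-1}\sum_ic_i$. Since $K-u\le\sum_ic_i\le K-1$, we have $1\le c\le2$. Distribute each weight $c_i$ over the indices $n<N$ so that every $n$ receives a total of $c$, and so that $c_{K-1}=1$ goes entirely to one file requested once. This is possible because $c\ge1$. When (\ref{eq:xi}) is summed with these weights, the terms $\delta-\delta_n$ cancel, and
\[
\sum_ic_i\xi_i\le2\sum_{n<N}e_n+\sum_{l=1}^K(K+2-l)e_{d_l}.
\]
The definition of $E$ gives $E\le u\sum_{n<N}e_n+\binom{u+1}2e_N$.

By symmetry, $e_n$ depends only on the number of requesters of $W_n$. We may therefore average the coefficients of the $e_n$ within each of the three kinds of file. By (\ref{eq:range}), which gives $n_1\ge68j-2$, the averaged coefficients in the bound for $6E+\sum_ic_i\xi_i$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Requesters & Coefficient & Upper bound\\ \hline
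$1$ & $K+\frac{7-n_1}2+6u$ & $K+\frac92-10j$\\ \hline
$2$ & $2K-2N+7+6u$ & $K+7-40j$\\ \hline
$u$ & $\frac{u(u+3)}2+3u(u+1)$ & $56j^2+18j$\\ \hline
\end{tabular}
\end{center}
Each is at most $K-1-4j$, the last one because $K\ge81j^2$. On the other hand, $\beta\le1$ gives
\[
\lambda\ge\frac{\binom{N-j}2}{\alpha N}=(K-1)\Big(1-\frac jN\Big)\Big(1-\frac j{N-1}\Big)\ge K-1-4j .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:L}
Let $j\ge1$, $N+4j\le K\le2N-64j$ and $K\ge81j^2$, and put $\alpha=\frac{N-1}{2(K-1)}$. For $\beta\in\{0,1-\alpha\}$, every linear scheme satisfies
\[
\left[\binom{N-j+1}2-\beta(N-j)\right](NM+R-N)+\left[\binom j2+(\alpha+\beta)j\right]M\ge\alpha N(KM-1).
\]
\end{theorem}
\begin{proof}
We have
\[
KM-1\overset{(a)}{\le}\sum_{i=0}^{K-1}\rho_i\overset{(b)}{\le}\lambda\Big(\sigma+\sum_ne_n\Big)+\kappa M\overset{(c)}{\le}\lambda\Delta+\kappa M ,
\]
where $(a)$ is (\ref{eq:chain}), $(b)$ combines Lemmas \ref{lem:main} and \ref{lem:error}, and $(c)$ is (\ref{eq:budget}). Multiplying by $\alpha N$ completes the proof.
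\end{proof}

\section{Comparison with previous results}

The points are easiest to compare in the coordinates $\big(\frac{KM-1}M,\frac\Delta M\big)$. This change of coordinates is projective. It maps lines to lines and preserves whether a point lies below a line. The points become
\begin{equation}\label{eq:coords}
G_j\mapsto\Big(\frac{Kj}N,\ \frac j{N-j+1}\Big),\qquad P_j\mapsto\Big(\frac jN+\frac{(K-1)j}{N-1},\ \frac j{N-j}\Big).
\end{equation}
On the way from $G_j$ to $G_{j+1}$, the point $P_j$ covers the fraction $\frac{j(K-1)}{K(N-1)}\in(0,1)$ of the increase in the first coordinate, and the fraction $\frac j{N+1}$ of the increase in the second. The latter is smaller because $2K>N+1$. Hence $P_j$ lies strictly below the segment $G_jG_{j+1}$ of \cite{GV} for every $1\le j\le N-2$.

We now match the schemes with the lower bounds. All the schemes work over a common field of characteristic two, so memory sharing between them is again linear.

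\begin{theorem}\label{thm:exact1}
For $N\ge3$ and $K=2N-1$, the exact rate memory tradeoff among all schemes is
\[
R^*(M)=\frac{KN-1}K-(N-1)M\qquad\text{for }\ \frac1K\le M\le\frac{2N(N-1)}{K(2(N-1)^2-1)} .
\]
\end{theorem}
\begin{proof}
Memory sharing between $G_0$ and the pair in Theorem \ref{thm:Q} meets (\ref{eq:VRJ}).
\end{proof}

\begin{theorem}\label{thm:exact2}
For $3\le N\le K\le2N-2$ and $\frac N{K(N-1)}\le M\le\frac{N(N-1)}{KN(N-2)+1}$,
\[
R^*_{LP}(M)=R^*_L(M)=N-\frac1{K-1}-\Big(N-1-\frac{N-1}{N(K-1)}\Big)M .
\]
\end{theorem}
\begin{proof}
The right side is the lower bound of Theorem \ref{thm:LP}. By (\ref{eq:coords}), both $G_1$ and $P_1$ satisfy (\ref{eq:LP}) with equality.
\end{proof}

The slope here differs from that of (\ref{eq:VRJ}). So for $K\le2N-2$ the interval in \cite{VRJ} cannot be lengthened by any scheme with linear placement.

\begin{theorem}\label{thm:exact3}
Let $J\ge1$ be an integer with $N+4J\le K\le2N-64J$ and $K\ge81J^2$. On the interval $\frac1K\le M\le\frac N{K(N-J-1)}$, the graph of $R^*_L$ is the polygon through
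\[
G_0,\ G_1,\ P_1,\ G_2,\ P_2,\ \dots,\ G_J,\ P_J,\ G_{J+1}.
\]
\end{theorem}
\begin{proof}
The polygon is achievable by (\ref{eq:G}) and Theorem \ref{thm:P}. Its first segment is optimal by (\ref{eq:VRJ}). For $1\le j\le J$, divide the inequality of Theorem \ref{thm:L} by $M$ and use (\ref{eq:coords}). At $G_j$ with $\beta=0$, both sides equal $\alpha Kj$. At $P_j$ with either value of $\beta$, both sides equal $\alpha j+\frac{Nj}2$. At $G_{j+1}$ with $\beta=1-\alpha$, both sides equal $\alpha K(j+1)$. So the segments $G_jP_j$ and $P_jG_{j+1}$ are optimal among linear schemes.
\end{proof}

This interval is more than $J+1$ times as long as $\big[\frac1K,\frac N{K(N-1)}\big]$. For a fixed ratio $K/N\in(1,2)$ and large $N$, one can take $J=\lfloor\sqrt K/9\rfloor$. We have not optimised the constants.

\begin{remark}
A demand outside $\bD$ can be served by sending at most $N-1$ whole files. Wherever the rates above are at least $N-1$, the results therefore also hold for the worst case over all $N^K$ demands. Evaluating the rate at the right endpoints shows that this covers Theorems \ref{thm:exact1} and \ref{thm:exact3}, and Theorem \ref{thm:exact2} when $K\ge N+2$.
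\end{remark}

\section{Conclusions}

We studied the $(N,K)$ cache network with $3\le N\le K\le2N-1$, with every file requested, beyond the cache size $\frac N{K(N-1)}$. For $K=2N-1$, the lower bound of Vijith Kumar, Rai and Jacob remains tight on a longer interval, which extends the exact tradeoff among all schemes. For $K\le2N-2$, the tradeoff under linear placement has a corner at this cache size, and we determined the segment that follows it. Under the conditions of Theorem \ref{thm:exact3}, the corners of the linear tradeoff continue to alternate between the points of G\'omez-Vilardeb\'o and the new points $P_j$, up to $G_{J+1}$. Our lower bounds use linearity, and we do not know whether nonlinear placement can do better on the new segments when $K\le2N-2$.

\end{document}
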